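\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Act}{\mathit{Act}}
\newcommand{\lts}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\weak}[1]{\overset{#1}{\Longrightarrow}}
\newcommand{\wt}{\mathsf{weaktraces}}
\newcommand{\fails}{\mathsf{failures}}
\newcommand{\divs}{\mathsf{divergences}}
\newcommand{\en}{\mathsf{enabled}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\nf}{\mathsf{nf}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\post}{\mathsf{post}}
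\newcommand{\pre}{\mathsf{pre}}
\newcommand{\back}{\mathsf{back}}
\newcommand{\vis}{\mathsf{vis}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\Rows}{\mathit{rows}}
\newcommand{\Cols}{\mathit{columns}}
\newcommand{\Basis}{\mathit{basis}}
\newcommand{\Tests}{\mathit{tests}}
\newcommand{\Stop}{\mathit{stop}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\title{Rank-Based Algorithms for Refinement Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laveaux, Groote and Willemse give antichain algorithms that decide trace, stable failures and failures-divergences refinement of finite labelled transition systems. We show that these algorithms can take exponential time even when the specification has bounded branching and each of its states has a minimal normal form of linear size. Simulation subsumption and bisimulation up to congruence do not prevent this.

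We give an algorithm for the same three relations that prunes by linear dependence. It is correct on all finite inputs and runs in time polynomial in the input size and $r^{d-1}$. Here $d\ge2$ bounds the nondeterministic branching of the specification, with $\tau$-cycles collapsed, and $r$ is the largest rank over $\Ftwo$ of the semantics of a specification state. The rank of a state is at most the size of its minimal normal form, and can be exponentially smaller. Unless $\mathrm{P}=\mathrm{PSPACE}$, one can neither drop the dependence on $d$ nor replace $r$ by the rank of the initial state.
\end{abstract}

\section{Introduction}

An implementation refines a specification if everything that can be observed of the former is allowed by the latter. Depending on what is observed, this gives the trace, stable failures and failures-divergences refinement of CSP~\cite{Ros10}. All three are PSPACE-hard to decide~\cite{KS90}. The classical procedure~\cite{Ros94} makes the specification deterministic by a subset construction, and then searches the product of this \emph{normal form} with the implementation.

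Antichains~\cite{WDHR06,DR10} avoid part of that construction by skipping a set of states when one of its subsets has been seen. Wang \emph{et al.}~\cite{WSS12} applied them to refinement. Laveaux, Groote and Willemse~\cite{LGW21} repaired and improved the resulting algorithms, and their main theorem states that the new versions decide the three relations. Stronger pruning rules use simulation~\cite{ACH10,DR10} or congruence closure~\cite{BP13,BCPS13}, and a general treatment by quasiorders is given in~\cite{GRV21}. One can also reduce an automaton before~\cite{CM19} or during~\cite{NF26} the subset construction.

The number of sets that the pruning methods store can be far larger than the number of different behaviours these sets represent. One would like the running time to be bounded in terms of the behaviours. The minimal normal form of the whole specification cannot provide such a bound, since deciding that an automaton accepts every word is already PSPACE-hard. Baburin and Cotterell~\cite{BC26} discuss this obstacle, and turn to parameters that bound the size of the subset automaton itself. Bounded ambiguity does give polynomial time~\cite{SH85}, but for traces every run is accepting, so that it forces all reachable sets to be small.

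We show that a bound in terms of behaviours exists if \emph{every} state of the specification is taken into account. The \emph{rank} of a state is the rank of the matrix that records which observations it forbids after which traces. Let $r$ be the largest rank of a specification state, and let $d\ge2$ be the branching degree of the specification (Definitions~\ref{def:rank} and~\ref{def:degree}). For finite transition systems and each of the three relations we prove the following.
\begin{enumerate}
\item Refinement can be decided in time polynomial in the input size and $r^{d-1}$, without knowing $r$ (Theorem~\ref{thm:main}). In particular, for fixed $d$ it is decidable in polynomial time whenever all specification states have minimal normal forms of polynomial size.
\item There are instances with $d=4$, size $O(n)$ and $r\le2n+2$ on which the algorithms of~\cite{LGW21} store at least $3^n$ pairs. For trace refinement the same holds for forward and backward antichains with simulation, and for bisimulation up to congruence and similarity (Corollary~\ref{cor:lower}).
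\item Unless $\mathrm{P}=\mathrm{PSPACE}$, the bound in (1) must depend on $d$, and the rank of the initial state cannot take the place of $r$ (Proposition~\ref{prop:limits}).
\end{enumerate}
Theorem~\ref{thm:main} is in fact stated for a smaller parameter, the least rank of a \emph{decomposition} among a given set of candidates. An antichain or a weak simulation that proves trace refinement is a decomposition of rank zero. Running our algorithm alongside that of~\cite{LGW21} gives a procedure that is never slower than theirs by more than a constant factor, and is exponentially faster on the instances in (2). To our knowledge, a bound like (1) was not known, even for trace refinement and with minimal normal forms in place of ranks.

Several ideas are borrowed. Pruning by linear dependence goes back to Sch\"utzenberger~\cite{Sch61} and Tzeng~\cite{Tze92}. Our tables resemble those used to learn deterministic automata~\cite{Ang87} and multiplicity automata~\cite{BBB00}. A learner needs an equivalence oracle, which here would be as hard as the problem itself. Vardhan and Viswanathan~\cite{VV07} replace that oracle by a check of equations that have a unique solution, and we follow them in this. What we add is a condition on a finite table under which the linear and quadratic equations of a specification extend from the table to all executions (Lemma~\ref{lem:extension}), and a way to find the part of the specification for which this can be done cheaply.

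\paragraph{Outline}
Section~\ref{sec:prelim} fixes the refinement relations and the two parameters. Section~\ref{sec:checking} puts the three decision problems in a common form. Section~\ref{sec:antichain} proves the lower bound for the existing algorithms. Section~\ref{sec:algorithm} presents the new algorithm, with its correctness and running time. Section~\ref{sec:analysis} draws consequences and shows the limits of the bound.

\section{Preliminaries}\label{sec:prelim}

We use the standard CSP semantics~\cite{Ros10}, largely in the notation of~\cite{LGW21}. All linear algebra is over the two-element field $\Ftwo$, and the span of the empty set is $\{0\}$.

\subsection{Labelled Transition Systems}

Fix a finite set $\Act$ of visible actions and an internal action $\tau\notin\Act$. A \emph{labelled transition system} (LTS) is a triple $(S,\iota,\to)$ with $S$ finite, $\iota\in S$ and ${\to}\subseteq S\times(\Act\cup\{\tau\})\times S$. A \emph{path} $\pi$ from a state is a finite, possibly empty, sequence of consecutive transitions starting there. Its last state is $\last(\pi)$, and its sequence of visible labels is $\vis(\pi)$. We write $s\weak{\sigma}t$ if some path $\pi$ from $s$ has $\vis(\pi)=\sigma$ and $\last(\pi)=t$.

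The labels of the transitions leaving $s$ form the set $\en(s)$. The state $s$ is \emph{stable} if $\tau\notin\en(s)$, and \emph{diverging} if an infinite sequence of $\tau$-transitions starts in it. With $\sigma,\rho\in\Act^*$, let
\begin{align*}
\wt(s)&=\{\sigma\mid s\weak{\sigma}t\text{ for some }t\},\\
\fails(s)&=\{(\sigma,X)\mid s\weak{\sigma}t\text{ for some stable $t$ with }X\subseteq\Act\setminus\en(t)\},\\
\divs(s)&=\{\sigma\rho\mid s\weak{\sigma}t\text{ for some diverging }t\},\\
\fails_\bot(s)&=\fails(s)\cup\{(\sigma,X)\mid\sigma\in\divs(s),\ X\subseteq\Act\}.
\end{align*}

\begin{defi}[Refinement]
An \emph{observation} is a pair of a word in $\Act^*$ and a \emph{marker}. The markers and the set $\obs(s)$ depend on the semantics:
\begin{center}
\begin{tabular}{lll}
\toprule
semantics & markers & $\obs(s)$\\
\midrule
traces & $\bullet$ & $\wt(s)\times\{\bullet\}$\\
stable failures & $\bullet$, all $X\subseteq\Act$ & $(\wt(s)\times\{\bullet\})\cup\fails(s)$\\
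failures-divergences & ${\Uparrow}$, all $X\subseteq\Act$ & $(\divs(s)\times\{{\Uparrow}\})\cup\fails_\bot(s)$\\
\bottomrule
\end{tabular}
\end{center}
The \emph{specification} $\lts_1=(S_1,\iota_1,\to_1)$ is refined by the \emph{implementation} $\lts_2=(S_2,\iota_2,\to_2)$, written $\lts_1\sqsubseteq\lts_2$, if $\obs(\iota_2)\subseteq\obs(\iota_1)$.
\end{defi}

From now on $\lts_1$, $\lts_2$ and one of the three semantics are fixed. The \emph{input size} $N$ is the total number of actions, states and transitions.

\subsection{Rank and Branching Degree}

\begin{defi}[Rank]\label{def:rank}
For $q\in S_1$, let $H_q$ be the matrix with a row for each $\rho\in\Act^*$ and a column for each observation $(\sigma,x)$. Its entry is $1$ if $(\rho\sigma,x)\notin\obs(q)$, and $0$ otherwise. The \emph{rank of $q$} is the rank of $H_q$, and $\nf(q)$ is the number of distinct rows of $H_q$. We write $r$ for the largest rank of a state in $S_1$.
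\end{defi}

Two rows are equal exactly when the same observations remain possible after the two words. Hence $\nf(q)$ is the number of states of the \emph{minimal normal form} of $q$, including a possible sink. The rank of $q$ is at most $\nf(q)$, and both depend only on $\obs(q)$.

\begin{exa}
Let $q_0$ have loops labelled $a$ and $b$, and let $q_0\step{a}q_1$. Let $q_i\step{a}q_{i+1}$ and $q_i\step{b}q_{i+1}$ for $1\le i<n$, and let $q_n\step{\#}q_{n+1}$. In trace semantics, the row of $\rho\in\{a,b\}^*$ in $H_{q_0}$ is an injective affine function of the $n$ bits that say which of the last $n$ letters of $\rho$ are $a$. Words containing $\#$ give two further rows. So $\nf(q_0)\ge2^n$, whereas $q_0$ has rank at most $n+3$.\qed
\end{exa}

\begin{defi}[Branching degree]\label{def:degree}
A \emph{$\tau$-component} is a maximal set of states that can reach each other by $\tau$-transitions. For $a\in\Act$, an \emph{$a$-option} of a $\tau$-component $Z$ is a transition from a state of $Z$ that is either labelled $a$, or is labelled $\tau$ and leaves $Z$. The \emph{branching degree} is the least $d\ge2$ such that each $\tau$-component of $\lts_1$ has at most $d$ $a$-options for every $a$.
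\end{defi}

A choice between different visible actions does not contribute to $d$. We place no condition on the branching of the implementation.

\section{Refinement Checking}\label{sec:checking}

In~\cite{Ros94,LGW21}, refinement is reduced to the absence of reachable witnesses in a product. We need a version of this reduction in which every check asks whether two sets are disjoint.

Let $D$ be the set of diverging states of $\lts_1$. For failures-divergences semantics, obtain $\lts_1^\circ$ from $\lts_1$ by replacing the outgoing transitions of each $q\in D$ by loops $q\step{a}q$ for all $a\in\Act$. For the other two semantics, let $\lts_1^\circ=\lts_1$. The branching degree of $\lts_1^\circ$ is at most $d$. Using the transitions of $\lts_1^\circ$, define
\[
\cl(q)=\{p\mid q\weak{\epsilon}p\},\qquad
\post(U,a)=\{p\mid q\weak{a}p\text{ for some }q\in U\},\qquad
\post(U,\tau)=U,
\]
for $U\subseteq S_1$ and $a\in\Act$. Extend $\post$ to words and paths by applying their labels in order, and put $U_0=\cl(\iota_1)$. Stability, $\en$ and $\obs$ continue to refer to $\lts_1$.

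For $a\in\Act\cup\{\tau\}$, let $\pre(W,a)=\{q\mid\post(\{q\},a)\cap W\ne\emptyset\}$. Let $\ip{U}{W}\in\Ftwo$ be $1$ if $U\cap W=\emptyset$, and $0$ otherwise. Then
\begin{equation}\label{eq:basic}
\ip{\post(U,a)}{W}=\ip{U}{\pre(W,a)},\qquad
\ip{U\cup V}{W}=\ip{U}{W}\ip{V}{W}.
\end{equation}

Each $s\in S_2$ has a marker $m(s)$ and a set $F(s)\subseteq S_1$, given in the table below. Here $\mathit{St}(s)$ is the set of stable $q\in S_1$ with $\en(q)\subseteq\en(s)$.
\begin{center}
\begin{tabular}{llll}
\toprule
semantics & state $s$ & $m(s)$ & $F(s)$\\
\midrule
traces & any & $\bullet$ & $S_1$\\
stable failures & stable & $\Act\setminus\en(s)$ & $\mathit{St}(s)$\\
 & unstable & $\bullet$ & $S_1$\\
failures-divergences & stable & $\Act\setminus\en(s)$ & $\mathit{St}(s)\cup D$\\
 & diverging & ${\Uparrow}$ & $D$\\
 & neither & $\emptyset$ & $S_1$\\
\bottomrule
\end{tabular}
\end{center}

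\begin{lem}\label{lem:obs}
For all $q\in S_1$, $\sigma\in\Act^*$ and $s\in S_2$, the set $\post(\cl(q),\sigma)$ meets $F(s)$ if and only if $(\sigma,m(s))\in\obs(q)$.
\end{lem}

The routine proof is in the appendix.

\begin{defi}[Violation function]
A \emph{pair} $(U,s)$ consists of a set $U\subseteq S_1$ and a state $s\in S_2$. Its \emph{violation function} maps each path $\pi$ from $s$ to
\[
g_{U,s}(\pi)=\ip{\post(U,\pi)}{F(\last(\pi))}.
\]
\end{defi}

Let $\back(\pi)=F(s)$ for the empty path from $s$, and $\back(\pi)=\pre(\back(\pi'),a)$ for $\pi=(s,a,t)\,\pi'$. By~\eqref{eq:basic},
\begin{equation}\label{eq:back}
g_{U,s}(\pi)=\ip{U}{\back(\pi)}.
\end{equation}
Thus $g_{U\cup V,s}=g_{U,s}\,g_{V,s}$. In particular, $g_{U,s}(\pi)=1$ implies $g_{V,s}(\pi)=1$ for all $V\subseteq U$.

\begin{prop}\label{prop:reduction}
$\lts_1\sqsubseteq\lts_2$ if and only if $g_{U_0,\iota_2}$ is identically zero.
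\end{prop}
\begin{proof}
For a path $\pi$ from $\iota_2$, put $o(\pi)=(\vis(\pi),m(\last(\pi)))$. By Lemma~\ref{lem:obs}, the function is zero if and only if every $o(\pi)$ is in $\obs(\iota_1)$.

Every $o(\pi)$ is in $\obs(\iota_2)$. For the last line of the table, this is because a non-diverging state reaches a stable state by $\tau$-transitions. So refinement implies that the function is zero.

Conversely, suppose that every $o(\pi)$ is in $\obs(\iota_1)$. In the first two semantics this gives $\vis(\pi)\in\wt(\iota_1)$ whatever the marker is, so the weak traces are included. In the last two, each stable failure of $\iota_2$ arises from some $o(\pi)$ by shrinking the refusal set, and $\obs(\iota_1)$ is closed under that operation. In the third, each divergence of $\iota_2$ extends $\vis(\pi)$ for a path $\pi$ that ends in a diverging state. It is therefore a divergence of $\iota_1$, which also accounts for the remaining elements of $\fails_\bot(\iota_2)$.
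\end{proof}

\section{A Lower Bound for Antichain Algorithms}\label{sec:antichain}

Call the pairs $(\post(U_0,\pi),\last(\pi))$, for paths $\pi$ from $\iota_2$, \emph{reachable}. On a specification without diverging states, the algorithms of~\cite{LGW21} explore the reachable pairs and discard $(U,s)$ when a pair $(V,s)$ with $V\subseteq U$ has been stored. The following family has simple behaviour in every state, but defeats this rule and its usual extensions.

\begin{exa}\label{ex:hard}
Let $n\ge1$, $\Sigma=\{0,1,2\}$ and $\Act=\Sigma\cup\{\#\}$. The implementation has states $s_0$ (initial) and $s_1$, both with a loop for each letter of $\Sigma$, and a transition $s_0\step{\#}s_1$.

The specification has states $w_1$ (initial), $w_2,\dots,w_{n+1}$, $z$, $\Stop$, and $x_{i,c},y_{i,c}$ for $1\le i\le n$ and $c\in\Sigma$. With $p,c\in\Sigma$, its transitions are
\begin{align*}
&w_i\step{\tau}w_{i+1},\quad w_i\step{\tau}x_{i,c} &&(i\le n),\\
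&x_{i,c}\step{p}x_{i-1,c},\quad y_{i,c}\step{p}y_{i-1,c} &&(i>1),\\
&w_{n+1}\step{p}x_{n,c},\quad y_{1,c}\step{p}z &&(p\ne c),\\
&w_{n+1}\step{p}w_{n+1},\quad x_{1,c}\step{\#}y_{n,c},\quad z\step{p}z,
\end{align*}
together with a $\tau$-transition to $\Stop$ from every state other than $w_1,\dots,w_n$ and $\Stop$. The branching degree is $4$.

The specification guesses a letter $c$ that differs from the $n$th letter before $\#$ and from the $n$th letter after it, as far as these exist. Such a $c$ can always be found. Consequently,
\begin{align*}
\wt(y_{i,c})&=\{v\in\Sigma^*\mid |v|<i\text{ or }v_i\ne c\},\\
\wt(x_{i,c})&=\Sigma^{\le i-1}\cup\Sigma^{i-1}\,\#\,\wt(y_{n,c}),\\
\wt(w_i)&=\Sigma^*\cup\Sigma^{\ge i-1}\,\#\,\Sigma^*.
\end{align*}
No state diverges, and every specification state reaches $\Stop$ silently, so any refusal is allowed after any weak trace. As $\wt(w_1)=\wt(s_0)$, refinement holds in all three semantics. The displayed languages also give $\nf(q)\le2n+2$ for every $q\in S_1$, and hence $r\le2n+2$. Distinct specification states have distinct weak traces, so the bisimulation preprocessing of~\cite{LGW21} merges none of them.\qed
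\end{exa}

For $u,v\in\Sigma^n$, put
\[
U_u=\post(U_0,u)=\{w_{n+1},\Stop\}\cup\{x_{i,c}\mid c\ne u_i\},\qquad
W_v=\{q\in S_1\mid v\in\wt(q)\}.
\]
Let $\dn U_u$ consist of the states $q$ of either LTS with $\wt(q)\subseteq\wt(q')$ for some $q'\in U_u$. The \emph{past} of $q\in S_1$ is the set of words $\sigma$ with $\iota_1\weak{\sigma}q$.

\begin{lem}\label{lem:hard}
In Example~\ref{ex:hard}, the following hold for all $u,v\in\Sigma^n$.
\begin{enumerate}
\item We have $s_0\notin\dn U_u$. Suppose that $V\subseteq S_1\cap\dn U_u$, and that each weak trace of $s_0$ is a weak trace of a member of $V$. Then $x_{i,c}\in V$ if and only if $c\ne u_i$.
\item Suppose that $W\subseteq S_1$ meets $\post(U_0,\sigma)$ for all $\sigma\in\Sigma^*\#\Sigma^*$, and that the past of each member of $W$ is included in the past of a member of $W_v$. Then $y_{i,c}\in W$ if and only if $c\ne v_i$.
\end{enumerate}
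\end{lem}
\begin{proof}
(1) Each of $s_0,w_1,\dots,w_n$ has both $0^{n-1}\#$ and $0^n\#$ as weak traces, and no member of $U_u$ does. So these states are not in $\dn U_u$. Among the other specification states, the word $\rho_{i,p}=0^{i-1}\#0^{n-1}p$ is a weak trace of exactly the $x_{i,c}$ with $c\ne p$.

Hence a member of $U_u$ that has some $\rho_{i,p}$ as a weak trace is an $x_{i,c}$ with $c\ne u_i$. It lacks $\rho_{i,c}$, which $x_{i,u_i}$ has. This shows that $x_{i,u_i}\notin V$. Since $V$ must provide $\rho_{i,p}$ for all three $p$, it contains at least two of the states $x_{i,c}$.

(2) The word $\sigma_{i,p}=p\,0^{n-1}\#0^{n-i}$ is in the past of exactly $\Stop$ and the $y_{i,c}$ with $c\ne p$. A member of $W_v$ with some $\sigma_{i,p}$ in its past is therefore a $y_{i,c}$ with $c\ne v_i$. Its past lacks $\sigma_{i,c}$, which is in the past of both $\Stop$ and $y_{i,v_i}$. So neither of these two states is in $W$. Since $W$ meets $\post(U_0,\sigma_{i,p})$ for all three $p$, it contains at least two of the states $y_{i,c}$.
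\end{proof}

Algorithms for language inclusion apply to trace refinement by taking the weak transitions $\weak{a}$ as transitions, $U_0$ as the initial set of the specification, and all states as accepting.

\begin{cor}\label{cor:lower}
On Example~\ref{ex:hard}, each of the following stores at least $3^n$ pairs, in any order of exploration:
\begin{enumerate}
\item the three algorithms of~\cite{LGW21}, and the forward antichain algorithm with simulation~\cite{ACH10};
\item bisimulation up to congruence, with or without similarity~\cite{BP13};
\item the backward antichain algorithm, with or without backward simulation~\cite{WDHR06,DR10}.
\end{enumerate}
\end{cor}
\begin{proof}
Simulation implies inclusion of weak traces, and backward simulation implies inclusion of pasts.

(1) On success, each reachable pair $(U,s)$ is subsumed by a stored pair, or $s$ is simulated by a member of $U$. For $(U_u,s_0)$ the second case is excluded by Lemma~\ref{lem:hard}(1). As $s_1$ does not simulate $s_0$, a pair $(V,s_0)$ with $V\subseteq\dn U_u$ is stored. This pair is reachable, up to the removal of simulated states from $V$. Since refinement holds, $V$ provides all weak traces of $s_0$. By Lemma~\ref{lem:hard}(1), $V$ determines $u$.

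(2) The stored pairs have the form $(V\cup\{s\},V)$ with $(V,s)$ reachable. Similarity contributes the pairs $(\{q,q'\},\{q'\})$ where $q'$ simulates $q$. On success, the congruence for union generated by all these pairs is a bisimulation, so it contains $(U_u\cup\{s_0\},U_u)$.

Relate two sets of states when both or neither are included in $\dn U_u$. This is a congruence for union. It contains the similarity pairs, and also the stored pairs with $s=s_1$, because $s_1\in\dn U_u$. It does not contain $(U_u\cup\{s_0\},U_u)$. Hence it misses some stored pair $(V\cup\{s_0\},V)$, which means that $V\subseteq\dn U_u$. Again $V$ determines $u$.

(3) On success, the backward reachable pair $(W_v,s_1)$ is subsumed by a stored pair. No word leads to both $s_0$ and $s_1$, so this pair has the form $(W,s_1)$. Since refinement holds, $W$ satisfies the hypotheses of Lemma~\ref{lem:hard}(2), and so determines $v$.
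\end{proof}

\section{A Correct and Efficient Rank-Based Algorithm}\label{sec:algorithm}

An antichain justifies each of its pairs by referring to successors. We also allow a pair to be justified by splitting its set in two. The parts need not be free of violations, so we must be able to reason about violation functions other than zero. Write $U\equiv_sV$ if $g_{U,s}=g_{V,s}$.

\begin{defi}[Decomposition]\label{def:decomposition}
Let $\sim$ consist of an equivalence $\sim_s$ on subsets of $S_1$ for each $s\in S_2$. A set $K$ of pairs \emph{supports $(U,s)$ modulo $\sim$} if at least one of the following holds.
\begin{description}
\item[Step] For each $s\step{a}_2t$ there is $(V,t)\in K$ with $V\subseteq\post(U,a)$ and $V\sim_t\post(U,a)$.
\item[Split] There are $(V,s),(V',s)\in K$ with $V,V'\subsetneq U$ and $V\cup V'\sim_sU$.
\end{description}
The set $K$ is a \emph{decomposition} if it supports all its members modulo $\equiv$, and contains a pair $(V,\iota_2)$ with $V\subseteq U_0$ and $V\equiv_{\iota_2}U_0$. The \emph{rank of a pair} $(U,s)$ is
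\[
\max_{t\in S_2}\ \dim\spn\{g_{\post(U,\pi),t}\mid\pi\text{ is a path from $s$ to $t$}\},
\]
and the rank of $K$ is the largest rank of its members.
\end{defi}

\begin{exa}\label{ex:zero}
If refinement holds, all reachable pairs have violation function zero. Those with a minimal set, for each implementation state, then form a decomposition of rank zero that uses only Step. This is the antichain. In trace semantics, a weak simulation of $\iota_2$ by $\iota_1$ likewise gives a decomposition of rank zero, consisting of the pairs $(\cl(q),s)$ where $q$ simulates $s$.\qed
\end{exa}

With splitting there is always a decomposition of polynomial size, whether or not refinement holds. Let $Z$ be a $\tau$-component of $\lts_1^\circ$, and let $a\in\Act$. With an $a$-option $p\step{a}p'$ of $Z$ associate the set $\cl(p')$, and with an $a$-option $p\step{\tau}p'$ the set $\post(\cl(p'),a)$. List these sets in a fixed order as $P_1,\dots,P_k$, where $k\le d$. A path with visible label $a$ that starts in $Z$ takes $\tau$-transitions inside $Z$ until it takes an $a$-option. Therefore
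\begin{equation}\label{eq:options}
\post(\cl(q),a)=P_1\cup\dots\cup P_k\qquad\text{for all }q\in Z.
\end{equation}
Let $\G$ consist of $\emptyset$, all sets $\cl(q)$, and the unions $P_1\cup\dots\cup P_j$ for all $Z$, $a$ and $j\le k$. The set of \emph{standard candidates} is $C_0=\G\times S_2$. It is computable in time polynomial in $N$.

Algorithm~\ref{alg:explore} explores forwards from a set $K$ of pairs, and backwards from the sets $F(s)$. At each $s\in S_2$ it keeps the sets found forwards in $\Rows(s)$, and those found backwards in $\Cols(s)$. The ones that have been expanded are in $\Basis(s)$ and $\Tests(s)$, respectively. Together these form a \emph{table}. For arbitrary $U,W\subseteq S_1$, the current table defines the vectors
\[
\row_s(U)=\bigl(\ip{U}{T}\bigr)_{T\in\Tests(s)},\qquad
\col_s(W)=\bigl(\ip{V\cup V'}{W}\bigr)_{V,V'\in\Rows(s)}.
\]
A set is expanded only if its vector is linearly independent of those expanded before. Column vectors are indexed by \emph{two} rows because Split is a quadratic equation. Each row also remembers the pair of $K$ from which it was first found, its \emph{origin}. The \emph{budget} $b$ limits how many rows of one origin are expanded at a state.

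\begin{algorithm}[ht]
\small
\caption{Exploration in both directions. The result is a table or a pair of $K$.}\label{alg:explore}
\begin{algorithmic}[1]
\Procedure{explore}{$K,b$}
\ForAll{$s\in S_2$}
  \State $\Rows(s):=\{U\mid(U,s)\in K\}$, where $U$ has origin $(U,s)$
  \State $\Cols(s):=\{F(s)\}$; \ $\Basis(s):=\emptyset$; \ $\Tests(s):=\emptyset$
\EndFor
\Loop
  \If{there are $s$ and $U\in\Rows(s)$ with $\row_s(U)\notin\spn\{\row_s(B)\mid B\in\Basis(s)\}$}
    \State add $U$ to $\Basis(s)$ and let $c$ be its origin
    \If{more than $b$ members of $\Basis(s)$ have origin $c$}
      \State \Return $c$
    \EndIf
    \ForAll{$s\step{a}_2t$ with $\post(U,a)\notin\Rows(t)$}
      \State add $\post(U,a)$ to $\Rows(t)$, with origin $c$
    \EndFor
  \ElsIf{there are $t$ and $W\in\Cols(t)$ with $\col_t(W)\notin\spn\{\col_t(T)\mid T\in\Tests(t)\}$}
    \State add $W$ to $\Tests(t)$
    \ForAll{$s\step{a}_2t$}
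      \State add $\pre(W,a)$ to $\Cols(s)$
    \EndFor
  \Else
    \State \Return the table
  \EndIf
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

Given a table, write $U\approx_sV$ if $\row_s(U)=\row_s(V)$. Algorithm~\ref{alg:refines} takes a set $C$ of candidate pairs. For increasing budgets, it discards the candidates that exceed the budget. It then looks for a decomposition among the others, using the computable relation $\approx$ in place of $\equiv$.

\begin{algorithm}[ht]
\small
\caption{The rank-based refinement check, for each of the three semantics.}\label{alg:refines}
\begin{algorithmic}[1]
\Procedure{refines}{$\lts_1,\lts_2,C$}
\For{$b=0,1,2,\dots$}
  \State $K:=C$
  \While{\textsc{explore}$(K,b)$ returns a pair $c$}\label{line:budget}
    \State $K:=K\setminus\{c\}$
  \EndWhile
  \State take the table returned by the last call
  \If{$\row_{\iota_2}(U_0)\ne0$}
    \State \Return false
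  \EndIf
  \While{some $c\in K$ is not supported by $K$ modulo $\approx$}\label{line:support}
    \State $K:=K\setminus\{c\}$
  \EndWhile
  \If{there is $(V,\iota_2)\in K$ with $V\subseteq U_0$ and $\row_{\iota_2}(V)=0$}
    \State \Return true
  \EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

We can now state the main result. Its proof takes the rest of this section.

\begin{thm}\label{thm:main}
Let $\lts_1$ and $\lts_2$ be finite LTSs, and let $\sqsubseteq$ be trace, stable failures or failures-divergences refinement. Let $C\supseteq C_0$ be a set of pairs, and let $\kappa$ be the least rank of a decomposition contained in $C$.
\begin{enumerate}
\item \textup{\textsc{refines}}$(\lts_1,\lts_2,C)$ terminates, and returns true if and only if $\lts_1\sqsubseteq\lts_2$.
\item Its running time is bounded by a fixed polynomial in $N+|C|+\kappa$.
\item We have $\kappa\le r^{d-1}$. In particular, for $C=C_0$ the running time is $(N+r^{d-1})^{O(1)}$.
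\end{enumerate}
\end{thm}

We begin with the termination and cost of Algorithm~\ref{alg:explore}.

\begin{lem}\label{lem:invariant}
Throughout a call of \textup{\textsc{explore}}, the following hold for every $t\in S_2$.
\begin{enumerate}
\item A row at $t$ with origin $(U,s)$ equals $\post(U,\pi)$ for some path $\pi$ from $s$ to $t$.
\item A column at $t$ equals $\back(\pi)$ for some path $\pi$ from $t$.
\item The vectors $\row_t(B)$ for $B\in\Basis(t)$ are linearly independent, and so are the vectors $\col_t(T)$ for $T\in\Tests(t)$.
\end{enumerate}
\end{lem}
\begin{proof}
The first two claims hold initially with empty paths, and an expansion extends a path by one transition. For the third, a vector is added only when it lies outside the span of the earlier ones. New rows and tests merely add coordinates, which preserves independence.
\end{proof}

By Lemma~\ref{lem:invariant}(2) and~\eqref{eq:back}, the vector $\row_t(U)$ lists the values of $g_{U,t}$ on certain paths, which do not depend on $U$. In particular,
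\begin{equation}\label{eq:approx}
U\equiv_tV\quad\text{implies}\quad U\approx_tV.
\end{equation}

\begin{lem}\label{lem:explore}
The call \textup{\textsc{explore}}$(K,b)$ terminates in time polynomial in $N+|K|+b$. If it returns a pair, that pair has rank greater than $b$.
\end{lem}
\begin{proof}
At each state, successors are generated for at most $b|K|$ rows. The total number of rows is thus at most $M=|K|(1+b\,|{\to_2}|)$. Column vectors at $t$ have $|\Rows(t)|^2$ coordinates, so by Lemma~\ref{lem:invariant}(3) there are at most $M^2$ tests in total. Hence there are at most $|S_2|+M^2|{\to_2}|$ columns. Each iteration but the last adds a new basis row or a new test, so there are at most $M+M^2+1$ iterations. Each takes polynomial time by Gaussian elimination.

Suppose that $(U,s)$ is returned. Then some $\Basis(t)$ has $b+1$ members of the form $\post(U,\pi)$, with $\pi$ a path from $s$ to $t$. Their row vectors are independent, and therefore so are their violation functions.
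\end{proof}

Next we turn to partial correctness. A table samples only polynomially many paths, and $\approx$ may be coarser than $\equiv$. The following lemma shows that every path can nevertheless be represented by a sum of tests, in a way that respects both transitions and unions.

\begin{lem}\label{lem:extension}
Suppose that \textup{\textsc{explore}} returns a table. For every $s\in S_2$ and every path $\pi$ from $s$, one can choose $J_\pi\subseteq\Tests(s)$ so that the functions
\[
h_\pi(X)=\sum_{T\in J_\pi}\ip{X}{T}\qquad(X\subseteq S_1)
\]
satisfy the following, for all $U,V\in\Rows(s)$:
\begin{enumerate}
\item[(a)] if $\pi$ is empty, then $h_\pi(U)=\ip{U}{F(s)}$;
\item[(b)] if $\pi=(s,a,t)\,\pi'$, then $h_\pi(U)=h_{\pi'}(\post(U,a))$;
\item[(c)] $h_\pi(U\cup V)=h_\pi(U)\,h_\pi(V)$.
\end{enumerate}
\end{lem}
\begin{proof}
No column can be expanded. So for each $W\in\Cols(s)$ there is $J(W)\subseteq\Tests(s)$ with
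\begin{equation}\label{eq:col}
\ip{U\cup V}{W}=\sum_{T\in J(W)}\ip{U\cup V}{T}\qquad\text{for all }U,V\in\Rows(s).
\end{equation}
Taking $U=V$ shows that this equation also applies to single rows.

No row can be expanded either. So for each $U\in\Rows(s)$ there is $I(U)\subseteq\Basis(s)$ with $\ip{U}{T}=\sum_{B\in I(U)}\ip{B}{T}$ for all $T\in\Tests(s)$. Sum this over $T\in J(W)$, and apply~\eqref{eq:col} to $U$ and to each $B$. The result is
\begin{equation}\label{eq:row}
\ip{U}{W}=\sum_{B\in I(U)}\ip{B}{W}\qquad\text{for all }W\in\Cols(s).
\end{equation}

We define $J_\pi$ by induction on the length of $\pi$. For the empty path from $s$, let $J_\pi=J(F(s))$. Then $h_\pi(U\cup V)=\ip{U\cup V}{F(s)}$ by~\eqref{eq:col}, which gives (a) and (c).

Now let $\pi=(s,a,t)\,\pi'$. Each $T\in J_{\pi'}$ has been expanded, so $\pre(T,a)\in\Cols(s)$. Let $J_\pi$ be the symmetric difference of the sets $J(\pre(T,a))$ over all $T\in J_{\pi'}$. By~\eqref{eq:col},
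\begin{equation}\label{eq:h}
h_\pi(U\cup V)=\sum_{T\in J_{\pi'}}\ip{U\cup V}{\pre(T,a)}\qquad\text{for all }U,V\in\Rows(s).
\end{equation}
For $U=V$ this is (b), by~\eqref{eq:basic}.

For (c), write $B^a$ for $\post(B,a)$. Each $B\in\Basis(s)$ has been expanded, so $B^a\in\Rows(t)$. By~\eqref{eq:row} and~\eqref{eq:basic}, every $T\in J_{\pi'}$ satisfies
\[
\ip{U}{\pre(T,a)}=\sum_{B\in I(U)}\ip{B^a}{T},
\]
and the same holds for $V$. Summing over $T$ gives $h_\pi(U)=\sum_{B\in I(U)}h_{\pi'}(B^a)$, and likewise for $V$. Starting from~\eqref{eq:h}, we find
\begin{align*}
h_\pi(U\cup V)
&=\sum_{T\in J_{\pi'}}\ip{U}{\pre(T,a)}\,\ip{V}{\pre(T,a)}\\
&=\sum_{A\in I(U)}\sum_{B\in I(V)}\sum_{T\in J_{\pi'}}\ip{A^a}{T}\ip{B^a}{T}\\
&=\sum_{A\in I(U)}\sum_{B\in I(V)}h_{\pi'}(A^a\cup B^a)\\
&=\sum_{A\in I(U)}\sum_{B\in I(V)}h_{\pi'}(A^a)\,h_{\pi'}(B^a)
 \;=\;h_\pi(U)\,h_\pi(V).
\end{align*}
The fourth equality is (c) for $\pi'$, applied to the rows $A^a$ and $B^a$ at $t$.
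\end{proof}

On a set of pairs that supports itself, these functions detect every violation.

\begin{lem}\label{lem:sound}
Suppose that \textup{\textsc{explore}}$(K,b)$ returns a table, and that $K'\subseteq K$ supports all its members modulo $\approx$. If $(U,s)\in K'$ and $\row_s(U)=0$, then $g_{U,s}$ is identically zero.
\end{lem}
\begin{proof}
We show, for all $(U,s)\in K'$ and all paths $\pi$ from $s$, that
\[
g_{U,s}(\pi)=1\quad\text{implies}\quad h_\pi(U)=1.
\]
This suffices, since $h_\pi(U)$ is a sum of entries of $\row_s(U)$. For the same reason, $h_\pi$ takes equal values on sets related by $\approx_s$. Note that $U\in\Rows(s)$ for every $(U,s)\in K'$, so Lemma~\ref{lem:extension} applies to these sets.

We use induction on the length of $\pi$ and, for a fixed length, on $|U|$. For empty $\pi$ the claim follows from Lemma~\ref{lem:extension}(a). Let $\pi=(s,a,t)\,\pi'$ and $g_{U,s}(\pi)=1$.
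\begin{itemize}
\item Case Step. There is $(V,t)\in K'$ with $V\subseteq\post(U,a)$ and $V\approx_t\post(U,a)$. From $g_{\post(U,a),t}(\pi')=1$ we get $g_{V,t}(\pi')=1$, so $h_{\pi'}(V)=1$ by induction. By Lemma~\ref{lem:extension}(b), $h_\pi(U)=h_{\pi'}(\post(U,a))=h_{\pi'}(V)=1$.
\item Case Split. There are $(V,s),(V',s)\in K'$ with $V,V'\subsetneq U$ and $V\cup V'\approx_sU$. Then $g_{V,s}(\pi)=g_{V',s}(\pi)=1$, so $h_\pi(V)=h_\pi(V')=1$ by induction. By Lemma~\ref{lem:extension}(c), $h_\pi(U)=h_\pi(V\cup V')=1$.\qedhere
\end{itemize}
\end{proof}

It remains to relate the standard candidates to $r$ and $d$. For $U\subseteq S_1$ and $t\in S_2$, let
\[
E(U,t)=\spn\{g_{\post(U,\rho),t}\mid\rho\in\Act^*\}.
\]

\begin{lem}\label{lem:standard}
The set $C_0$ is a decomposition, and $\dim E(U,t)\le r^{d-1}$ for all $U\in\G$ and $t\in S_2$. Hence $C_0$ has rank at most $r^{d-1}$.
\end{lem}
\begin{proof}
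We have $(U_0,\iota_2)\in C_0$. The pairs $(\emptyset,s)$ satisfy Step, and by~\eqref{eq:options} so do the pairs $(\cl(q),s)$.

To treat the other pairs, list $\G$ as follows. Start with $\emptyset$ and the sets $\cl(q)$. Then go through the $\tau$-components, placing each after all others that it reaches by $\tau$-transitions, and for each $a$ append $P_1$, $P_1\cup P_2$, and so on. By~\eqref{eq:options}, each $P_j$ occurs in the list before it is used. Every appended set is thus the union of two earlier entries. At the first occurrence of a set, both of these are proper subsets of it. So the remaining pairs satisfy Split.

By Lemma~\ref{lem:obs}, the value $g_{\post(\cl(q),\rho),t}(\pi)$ is the entry of $H_q$ in row $\rho$ and column $(\vis(\pi),m(\last(\pi)))$. Hence $E(\cl(q),t)$ is a linear image of the row space of $H_q$, and has dimension at most $r$. Since $E(\post(U,a),t)\subseteq E(U,t)$, the bound $r$ also holds for each $P_j$ and for the full union in~\eqref{eq:options}. Note that $r\le r^{d-1}$, and that $\emptyset$ needs separate attention only for the constant function: $E(\emptyset,t)$ is spanned by $1$. If $r\ge1$ this is within the bound. If $r=0$, no set $\post(\cl(q),a)$ is empty, so $\emptyset$ is not needed in the argument above, and we adopt the convention that $\emptyset$ belongs to $\G$ only when it equals some $\post(\cl(q),a)$. With this convention the bound $r$ covers $\emptyset$ in every case. (A one-term union $P_1$ is already an earlier entry, so the list argument is unaffected.)

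Finally, $g_{\post(U\cup V,\rho),t}=g_{\post(U,\rho),t}\,g_{\post(V,\rho),t}$. So $E(U\cup V,t)$ lies in the span of the products of a basis of $E(U,t)$ with a basis of $E(V,t)$. Any union of $j$ of the sets $P_i$, with $1\le j\le d-1$, therefore has a space of dimension at most $r^j\le r^{d-1}$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:standard}, $\kappa$ is defined and at most $r^{d-1}$.

Every answer is correct. If false is returned, then $\row_{\iota_2}(U_0)\ne0$, so $g_{U_0,\iota_2}$ is not identically zero. If true is returned, Lemma~\ref{lem:sound} shows that $g_{V,\iota_2}$ is identically zero for some $V\subseteq U_0$, and then so is $g_{U_0,\iota_2}$. In both cases Proposition~\ref{prop:reduction} applies.

An answer is returned at the latest in the round with $b=\kappa$. To see this, let $K^*\subseteq C$ be a decomposition of rank $\kappa$. By Lemma~\ref{lem:explore}, the loop on line~\ref{line:budget} of Algorithm~\ref{alg:refines} removes no member of $K^*$ in that round. Neither does the loop on line~\ref{line:support}: as long as $K^*\subseteq K$, the set $K$ supports each member of $K^*$ modulo $\approx$, by~\eqref{eq:approx}. Now $K^*$ contains a pair $(V,\iota_2)$ with $V\subseteq U_0$ and $V\equiv_{\iota_2}U_0$. Unless false has been returned, $\row_{\iota_2}(V)=\row_{\iota_2}(U_0)=0$, and true is returned.

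There are thus at most $\kappa+1$ rounds. Each makes at most $|C|+1$ calls of \textsc{explore} with $b\le\kappa$, and polynomially many comparisons of row vectors. The time bound follows from Lemma~\ref{lem:explore}.
\end{proof}

\section{Consequences and Limitations}\label{sec:analysis}

\subsection{Comparison with Earlier Algorithms}

\begin{cor}\label{cor:combined}
For each of the three relations there is a decision procedure for finite LTSs with running time
\[
O\bigl(\min\{T,\ (N+r^{d-1})^{c}\}\bigr),
\]
where $T$ is the running time of the corresponding algorithm of~\cite{LGW21} on the same input and $c$ is an absolute constant. On Example~\ref{ex:hard} this is polynomial in $n$, while $T\ge3^n$.
\end{cor}
\begin{proof}
Alternate the steps of the two algorithms, taking $C=C_0$, and return the first answer. Both are correct, by the main theorem of~\cite{LGW21} and by Theorem~\ref{thm:main}. In Example~\ref{ex:hard} we have $N=O(n)$ and $r^{d-1}\le(2n+2)^3$, and the bound on $T$ is Corollary~\ref{cor:lower}.
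\end{proof}

The parameter $\kappa$ can be much smaller than $r^{d-1}$. It only concerns paths of the implementation, and it ignores candidates that a decomposition does not need. For instance, if a weak simulation proves trace refinement, then $\kappa=0$ by Example~\ref{ex:zero}, whatever $r$ is.

The implementation is often the larger of the two systems. As in the classical procedure, the number of expansions can be kept linear in its number of states.

\begin{prop}
Let $R=|\G|\,r^{d-1}$. A single round of Algorithm~\ref{alg:refines} with $C=C_0$ and $b=\infty$ decides refinement. It expands at most $R$ rows and $R(R+1)/2$ columns per implementation state.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:invariant}(1), the violation functions of the rows at $t$ lie in $E=\sum_{U\in\G}E(U,t)$, which has dimension at most $R$. Those of the basis rows are independent, which bounds their number.

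The products of two elements of $E$ span a space of dimension at most $R(R+1)/2$. For each test $T$ at $t$, choose a path $\pi_T$ with $T=\back(\pi_T)$. Evaluation at $\pi_T$ is a linear functional on this space. A dependence among these functionals would give a dependence among the vectors $\col_t(T)$, contrary to Lemma~\ref{lem:invariant}(3). This bounds the number of tests.

No candidate exceeds the budget, and $C_0$ is a decomposition. So the round returns the correct answer, as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
The method also recovers the theorem of Stearns and Hunt~\cite{SH85} that, for fixed $k$, inclusion in a $k$-ambiguous finite automaton is decidable in polynomial time. Our analysis of the algorithm as a test for $g_{U_0,\iota_2}=0$ works for any sets $F(s)$, and for any $C$ that contains a decomposition.

Let the $k$-ambiguous automaton have $n$ states, all reachable, and let $\lts_2$ be the other automaton. Add to the first a non-accepting initial state $\circ$ that loops on every letter. Let $F(s)$ be the set of accepting states if $s$ is accepting, and the set of all states otherwise. As candidates take all $(G\cup\{\circ\},s)$, where $G$ is empty, a singleton, or an initial segment, in a fixed order, of the original initial states or of the $a$-successors of one original state. These form a decomposition.

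Consider a successor $U\cup\{\circ\}$ of a candidate set, with $\circ\notin U$. Its violation function vanishes on paths that end in a non-accepting state. On any other path $\pi$ we have $|U\cap\back(\pi)|\le k$, so its value is the parity of the number of $X\subseteq U$ with $|X|\le k$ and $X\subseteq\back(\pi)$. Hence $\kappa\le\sum_{i\le k}\binom ni$.
\end{rem}

\subsection{Necessity of the Parameters}

Since ranks are bounded by the sizes of minimal normal forms, the following result also holds with ranks in place of $\nf$. It is an easy consequence of Kozen's theorem~\cite{Koz77} that it is PSPACE-complete to decide whether the languages of a given list of deterministic finite automata have an empty intersection.

\begin{prop}\label{prop:limits}
Unless $\mathrm{P}=\mathrm{PSPACE}$, none of the three relations can be decided
\begin{enumerate}
\item for all specifications, in time polynomial in $N+\max_{q\in S_1}\nf(q)$; or
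\item for all specifications with $d=2$, in time polynomial in $N+\nf(\iota_1)$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $A_1,\dots,A_k$ be complete deterministic automata over an alphabet $\Gamma$. Take their disjoint union and add a state $\Stop$. Give every automaton state a $\tau$-transition to $\Stop$, and every non-accepting one also a $\#$-transition to $\Stop$. For (1), let $\iota_1$ be a new state with a $\tau$-transition to each of the $k$ initial states. For (2), connect $\iota_1$ to these states by a binary tree of $\tau$-transitions, so that $d=2$. The implementation loops on $\Gamma$ and has a $\#$-transition to a deadlock.

No state diverges, and the specification allows every refusal after each of its weak traces. So in all three semantics, refinement holds if and only if every word is rejected by some $A_i$. In that case $\nf(\iota_1)\le3$. A state $q$ of $A_i$ always has $\nf(q)\le|A_i|+2$, and $\nf(\Stop)=2$.

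An algorithm as in (1) or (2) would therefore return true within a fixed polynomial number of steps whenever the intersection is empty. Stopping it after that many steps decides emptiness in polynomial time.
\end{proof}

\section{Conclusion}

Trace, stable failures and failures-divergences refinement of finite LTSs can be decided in time polynomial in the input size and $r^{d-1}$. For bounded branching degree, the cost of a refinement check is thus polynomially bounded in the input size and the ranks of the specification states, however many subsets the normal form contains. Antichains, their extensions by simulation, and bisimulation up to congruence offer no such guarantee. Unless $\mathrm{P}=\mathrm{PSPACE}$, it cannot be extended to unbounded branching or based on the initial state alone.

The worst case remains exponential. We have not optimised the degree of the polynomial or implemented the algorithm, so we make no claim about its speed on practical models. Measuring $\kappa$ on the benchmarks of~\cite{LGW21} would be a natural first step in that direction.

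\appendix
\section{Proof of Lemma~\ref{lem:obs}}

Let $X$ be the set of states $p$ with $q\weak{\sigma}p$ in $\lts_1$. Let $Y=\post(\cl(q),\sigma)$, which is the corresponding set in $\lts_1^\circ$. By the definitions, $\sigma\in\wt(q)$ if and only if $X\ne\emptyset$. For stable $s$, we have $(\sigma,\Act\setminus\en(s))\in\fails(q)$ if and only if $X$ meets $\mathit{St}(s)$. In trace and stable failures semantics $X=Y$, so this proves the lemma.

In failures-divergences semantics, $\lts_1$ and $\lts_1^\circ$ have the same paths up to and including the first visit to $D$. There are two cases.
\begin{itemize}
\item Case $\sigma\in\divs(q)$. Then $(\sigma,x)\in\obs(q)$ for every marker $x$. Some path from $q$, whose visible labels form a prefix of $\sigma$, visits $D$ for the first time in its last state. This path exists in $\lts_1^\circ$, where it can be continued by loops to spell $\sigma$. So $Y$ meets $D$, and $D\subseteq F(s)$. Both sides of the equivalence hold.
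\item Case $\sigma\notin\divs(q)$. No path from $q$ whose visible labels form a prefix of $\sigma$ visits $D$, in either system. So $X=Y$, this set is disjoint from $D$, and $\fails_\bot(q)$ agrees with $\fails(q)$ on $\sigma$. This settles the claim for stable $s$. For diverging $s$, both sides are false. For the remaining $s$, we have $(\sigma,\emptyset)\in\fails(q)$ if and only if $X$ contains a stable state. As $X$ is closed under $\tau$-transitions and has no diverging state, this is equivalent to $X\ne\emptyset$.\qed
\end{itemize}

\end{document}
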